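# Piecewise Linear Transformation as a Riemann Sum – A Short Proof of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise Linear Transformation (PLT) propagates a probability distribution (PD) through a neural network (NN) with piecewise linear activations and returns a histogram. The main theorem of Krapf et al. (2024) states that this histogram approximates the true output PD arbitrarily well. Its proof draws on Sobolev interpolation estimates, a formula for the propagated density, and an error propagation inequality. In this paper, we replace all three by one identity and dominated convergence. For piecewise input densities that are bounded and almost everywhere continuous, or whose grid approximations merely converge in $L^1$, we obtain convergence of the bin masses and weak convergence. If the output PD has a density, the $L^1$ and Hellinger errors also vanish when first the input grid and then the bins are refined. Every piecewise input PD is covered for a suitable version of its density and suitable grids. Examples show that these qualifications cannot simply be omitted.

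## Introduction

Neural networks (NNs) are often fed with noisy or incomplete data. If this aleatoric uncertainty is modeled by a probability distribution (PD) $P$, the prediction of a NN $f$ is described by the pushforward $f_*P$. To compute it, Krapf et al. (2024) introduced Piecewise Linear Transformation (PLT). The method cuts the input space into small simplices, estimates the mass of each, and places that mass in the output bin containing the image of the center of the simplex.

The central guarantee for PLT is its exactness: sufficiently fine grids approximate $f_*P$ up to any prescribed error (Theorem 5 of Krapf et al.). We regard this as their main theorem. However, its proof follows the input density into the output space and therefore needs a chain of auxiliary results. This leads to the following question:

*Can the exactness of PLT be proved without propagating a density?*

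We show that it can. Our main idea is that the integral of a test function against the PLT histogram is a Riemann sum on the input space. Its limit can be taken point by point, regardless of the ranks of the affine maps and the shapes of the simplices. Our contributions are as follows:

- First, we give a short proof of exactness whenever the grid approximation of the input density converges in $L^1$, which we verify for bounded, almost everywhere continuous densities (Theorem 2). It yields convergence of bin masses, weak convergence, and convergence to the output density if there is one.
- Second, we show that every piecewise PD meets this condition for a suitable version of its density and suitable grids (Theorem 3). For arbitrary versions, exactness is false (Example 1).
- Third, we derive the propagation formula of Krapf et al. in two equalities, including degenerate polytopes (Theorem 1). This computation is classical, and our proof of exactness does not use it.

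## Related Work

The relevant literature falls into two groups: exact descriptions of pushforward measures and convergence results for their approximations.

The first group rests on the coarea formula, whose linear case is Tonelli's theorem combined with a linear substitution (cf. Evans and Gariepy 1992). Negro (2024) uses the general formula to describe densities of transformed random vectors. Theorems 1 and 2 of Krapf et al. (2024) treat linear and piecewise linear maps, and our Theorem 1 is a condensed form of the same argument. Kofnov et al. (2025) compute the exact output distribution function of ReLU NNs for piecewise polynomial input densities.

In the second group, Butler, Jakeman, and Wildey (2018) study convergence of pushforward densities under approximations of the map. Sagiv (2019) bounds the Wasserstein distance of two pushforwards by comparing the maps on the input space. This viewpoint is the closest to ours, and he also points out that output densities may fail to exist. Kofnov et al. (2025) construct convergent bounds for distribution functions, and Zhang and Wiklicky (2026) propagate PDs through NNs on grids. These works concern schemes other than PLT, and we know of no proof of its exactness besides the original one.

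Our ingredients are classical. Treating Riemann sums by dominated convergence is standard (cf. Folland 1999), and testing with almost everywhere continuous functions is the idea behind the mapping theorem for weak convergence (cf. Billingsley 1999). Bin averaging and its convergence are familiar from Ulam's method (Li 1976). From Krapf et al. we keep the plan of fixing the bins first and shrinking them afterwards. Our contribution is the observation that these elementary arguments suffice for the whole theorem.

## Exactness via Riemann Sums

In this section, we express $f_*P$ by an integral over the input space. Evaluating this integral along fibers gives the propagation formula, and discretizing it gives PLT. Throughout, an affine space carries the Lebesgue measure of its own dimension, which on a single point is the unit mass.

**Definition 1 (Piecewise linear function, piecewise PD).** *Let $A_1,\dots,A_k\subset\mathbb R^m$ be compact convex polytopes of arbitrary dimensions, with affine hulls $E_1,\dots,E_k$. A function $f:\bigcup_i A_i\to\mathbb R^n$ is piecewise linear if it agrees on each $A_i$ with an affine map $f_i:E_i\to\mathbb R^n$. A PD $P$ is a piecewise PD (PPD) if*

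$$P(X)=\sum_{i=1}^k\int_{A_i\cap X}p_i(x)\,\mathrm dx$$

*for all Borel sets $X$, where $p_i:A_i\to[0,\infty)$ is a Borel function and the $i$-th integral is taken in $E_i$. The family $p=(p_i)$ is called a piecewise probability density function (PPDF) of $P$.*

We fix such $f$ and $P$. Let $\Omega$ be the disjoint union of the $A_i$, and let $\mu$ be the finite measure on $\Omega$ given on $A_i$ by the Lebesgue measure of $E_i$. Then $\Omega$ is compact, $f$ is continuous on $\Omega$, and $p$ is a single function in $L^1(\mu)$. For every bounded Borel function $\varphi$ on $\mathbb R^n$,

$$\int\varphi\,\mathrm d(f_*P)=\int_\Omega\varphi(f(x))\,p(x)\,\mathrm d\mu(x).\tag{1}$$

To state the propagation formula, let $F_i=f_i(E_i)$, and let $K_i$ be the kernel of the linear part of $f_i$ within the direction space of $E_i$. Choose an affine subspace $U_i\subset E_i$ orthogonal and complementary to $K_i$. The restriction $\tilde f_i:U_i\to F_i$ is an affine bijection. We denote by $J_i$ the absolute value of its determinant in orthonormal coordinates, with $J_i=1$ in dimension zero.

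**Theorem 1 (Propagation formula).** *The PD $f_*P$ is a PPD on the polytopes $f(A_i)$, with PPDF given almost everywhere on $F_i$ by*

$$g_i(y)=\frac1{J_i}\int_{f_i^{-1}(y)\cap A_i}p_i(x)\,\mathrm dx.\tag{2}$$

*Proof.* Extend $p_i$ by zero to $E_i$. Write $x=u+z$ with $u\in U_i$ and $z\in K_i$, so that $f_i(x)=\tilde f_i(u)$. For a Borel set $Y$, Tonelli's theorem and the substitution $y=\tilde f_i(u)$ give

$$\int_{E_i}1_Y(f_i(x))\,p_i(x)\,\mathrm dx=\int_{U_i}1_Y(\tilde f_i(u))\int_{K_i}p_i(u+z)\,\mathrm dz\,\mathrm du=\int_{F_i\cap Y}g_i(y)\,\mathrm dy.$$

Since $g_i$ vanishes outside $f(A_i)$, summing over $i$ proves the claim. □

This is Theorem 2 of Krapf et al., with the measures made explicit. The fiber in Eq. 2 carries the measure of dimension $\dim E_i-\dim F_i$. (Their statement prints $\dim A_i$, which would give zero for non-injective $f_i$.) Their Theorem 3 is the case of piecewise constant $p$.

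We now turn to the histogram produced by PLT, as given in their Eqs. 4 and 6.

**Definition 2 (Input grid).** *An input grid divides each $A_i$ into finitely many simplices of dimension $\dim A_i$, called cells, which overlap only in null sets. We write $\varepsilon$ for the largest cell diameter. For a cell $C\subset A_i$, let $t_C$ be its center and $c_C$ the mean of $p_i$ over its vertices. Assigning each $x\in\Omega$ to the first cell $C$ containing it, we set $t(x)=t_C$ and $p'(x)=c_C$.*

**Definition 3 (Bin grid, PLT output).** *A bin grid partitions $\mathbb R^n$ into translates of a half-open cuboid of diameter $\delta$. The PLT output is the measure $\hat P$ whose density on each bin $B$ is the constant*

$$\hat g=\frac1{\operatorname{vol}(B)}\sum_{C:\,f(t_C)\in B}c_C\,\mu(C).\tag{3}$$

**Theorem 2 (Exactness of PLT).** *Consider any sequence of input grids with $\varepsilon\to0$. Assume that $p$ is bounded and $\mu$-almost everywhere continuous, or merely that $\|p'-p\|_1\to0$. Then the following hold:*

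*(a) For every fixed bin grid, $\sum_B|\hat P(B)-f_*P(B)|\to0$.*

*(b) If also $\delta\to0$, at any speed, then $\hat P\to f_*P$ weakly.*

*(c) If $f_*P$ has a density $g\in L^q(\mathbb R^n)$ with $1\le q<\infty$, then*

$$\lim_{\delta\to0}\ \lim_{\varepsilon\to0}\ \|\hat g-g\|_q=0.$$

*In particular, whenever a density exists, this holds for $q=1$ and for the Hellinger distance.*

*Proof.* The first assumption implies the second by dominated convergence. Indeed, $p'(x)$ is a mean of values of $p$ within distance $\varepsilon$ of $x$, so it tends to $p(x)$ at every point of continuity.

Let $\Pi\varphi(y)$ denote the mean of a function $\varphi$ over the bin containing $y$. PLT spreads the mass $c_C\mu(C)$ evenly over the bin containing $f(t_C)$. Hence, for bounded Borel $\varphi$,

$$\int\varphi\,\mathrm d\hat P=\sum_C\Pi\varphi(f(t_C))\,c_C\,\mu(C)=\int_\Omega\Pi\varphi(f(t(x)))\,p'(x)\,\mathrm d\mu(x).\tag{4}$$

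Replacing $p'$ by $p$ changes this by at most $\sup|\varphi|\cdot\|p'-p\|_1\to0$. By dominated convergence with majorant $\sup|\varphi|\cdot p$, Eq. 4 therefore converges to Eq. 1 as soon as

$$\Pi\varphi(f(t(x)))\to\varphi(f(x))\quad\text{for almost every }x\text{ with }p(x)>0.\tag{5}$$

Note that $t(x)\to x$ within the polytope of $x$.

(a) Take $\varphi=1_B$, so that $\Pi\varphi=\varphi$. On $A_i$, the condition $f(x)\in B$ consists of $2n$ affine inequalities. The truth value of each is either constant or locally constant off a hyperplane of $E_i$. This gives Eq. 5, and thus $\hat P(B)\to f_*P(B)$. Only the finitely many bins meeting the compact set $f(\Omega)$ contribute to the sum.

(b) Take $\varphi$ bounded and continuous. The left side of Eq. 5 is a mean of values of $\varphi$ within distance $\delta+|f(t(x))-f(x)|\to0$ of $f(x)$. So Eq. 5 holds for every $x$.

(c) For fixed bins, (a) says that $\hat g\to\Pi g$ on finitely many bins, outside of which both functions vanish. Thus the inner limit is $\|\Pi g-g\|_q$. By Jensen's inequality, $\Pi$ does not increase $L^q$ norms. For continuous $u$ with compact support, it follows that

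$$\|\Pi g-g\|_q\le2\|g-u\|_q+\|\Pi u-u\|_q.\tag{6}$$

The last term tends to zero with $\delta$ by uniform continuity. The first can be made arbitrarily small, because such $u$ are dense in $L^q$. Finally, the squared Hellinger distance $\frac12\int(\sqrt{\hat g}-\sqrt g)^2$ is at most $\frac12\|\hat g-g\|_1$. □

A PPD determines its PPDF only up to null sets, whereas PLT reads the PPDF at single points. The next result shows that the assumption of Theorem 2 places no restriction on the PPD itself. It uses the edgewise subdivisions of a triangulation of the $A_i$, as PLT does. We only need that these are input grids with arbitrarily small $\varepsilon$ (Edelsbrunner and Grayson 2000).

**Theorem 3 (Arbitrary PPDs).** *Every PPD has a PPDF and a sequence of edgewise subdivisions with $\varepsilon\to0$ and $\|p'-p\|_1\to0$. Hence, (a)–(c) hold for this choice.*

*Proof.* On zero-dimensional polytopes we have $p'=p$, so we may assume that points are null sets. Choose continuous $u_j\ge0$ on $\Omega$ with $\|u_j-p\|_1<1/j$. At step $j$, overwrite $u_j$ with the values recorded at the finitely many vertices of the earlier grids. It remains bounded and almost everywhere continuous. By the first paragraph of the preceding proof, some edgewise subdivision with $\varepsilon<1/j$ satisfies $\|u_j'-u_j\|_1<1/j$. Take it as the $j$-th grid and record the values of $u_j$ at its vertices.

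Now give $p$ all recorded values. This changes $p$ on a countable set and leaves $P$ unchanged. On the $j$-th grid, $p'=u_j'$ and hence $\|p'-p\|_1<2/j$. □

## Evaluation

We compare the two proofs with respect to strength and simplicity.

Regarding strength, the original proof obtains $\|p'-p\|_2\to0$ from Lemma 3 of Krapf et al., which assumes a Sobolev density. Since $\mu$ is finite, this conclusion implies the assumption of Theorem 2. Thus our result applies wherever the original argument does, and Theorem 3 extends it to every PPD. The original statement does not name an error measure. Part (a) is the claim about bin masses in its proof. Parts (b) and (c) give its conclusion, weakly for every output PD and in norm when there is an output density.

The $L^2$ distance used in their experiments is also covered if $p$ is bounded and $f_*P$ has a density. In that case the pieces with $\dim F_i<n$ carry no mass, and Eq. 2 shows that $g$ is bounded with compact support.

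Read without any qualification, the original statement would be false. It fails for arbitrary versions of the PPDF (Example 1), and in total variation or Hellinger distance for outputs without a density (Example 2). Moreover, the two limits in (c) cannot be taken at arbitrary relative speeds (Example 3).

Regarding simplicity, Table 1 lists what each step requires. The proof of Theorem 2 imports only dominated convergence, Jensen's inequality, and the density of compactly supported continuous functions in $L^q$ for $q<\infty$. It involves no derivatives, determinants, or fiber integrals.

| Step | Krapf et al. (2024) | Proof of Theorem 2 |
|---|---|---|
| Input error | Their Lemma 3, based on Sobolev interpolation estimates (Ciarlet 2002) | Pointwise limit |
| Transfer to the output | Their Theorem 4, based on their Theorems 1 and 2 and Hölder's inequality | Not needed, as Eq. 4 is an input integral |
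| Mass in a wrong bin | Total volume of cells whose images meet several bins, asserted to vanish | Pointwise limit (Eq. 5) |
| Shrinking bins | Quoted as known | Proved by Eq. 6 |

Table 1: Ingredients of the two proofs

## Discussion and Conclusion

In this paper, we derived the exactness of PLT, in the form of Theorems 2 and 3, from the fact that its output is a Riemann sum. The proof also shows how little depends on piecewise linearity, which enters only in part (a). Suppose that $f$ is merely continuous, with the same assumption on $p$. Then the proof of (b) is unchanged. If $f_*P$ has a density, the boundary of each bin has probability zero, so Eq. 5 holds for $\varphi=1_B$, and (a) and (c) follow as well. Hence, Eq. 3 can be applied directly to NNs with sigmoid or softmax layers.

One limitation is that our result, like the original theorem, is qualitative. We do not reprove the rates in Lemma 3 of Krapf et al. or their separate results on dependencies between neurons. Furthermore, Theorem 3 is an existence statement. For a rough density, it provides no practical rule for selecting the values at the vertices.

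## Appendix

### Appendix A: Limits of Exactness

**Example 1 (Dependence on the PPDF).** Let $f$ be the identity on $[0,1]$, and let $p$ equal $0$ at rational and $1$ at irrational points. Then $P$ is uniform. As $p$ is constant almost everywhere, it belongs to every Sobolev space. However, all vertices of the edgewise subdivisions of $[0,1]$ are rational, so $\hat P=0$ for each of them.

**Example 2 (Output without a density).** If $f_*P$ has no density, the Radon–Nikodym theorem gives a Lebesgue null set $N$ with $f_*P(N)=s>0$. Every histogram assigns mass zero to $N$. Hence, its total variation distance from $f_*P$ is at least $s$, and its squared Hellinger distance is at least $s/2$. For $f(x)=\max(x,0)$ and $P$ uniform on $[-1,1]$, this happens with $N=\{0\}$ and $s=1/2$.

**Example 3 (Order of the limits).** Let $f$ be the identity and $p=1$ on $[0,1]$. Use $b$ equal cells and the bins $[\frac{j}{2b},\frac{j+1}{2b})$. Within $[0,1)$, the density $\hat g$ equals $2$ for odd $j$ and $0$ for even $j$. Thus $\|\hat g-g\|_1=1$ for all $b$, although $\varepsilon,\delta\to0$.

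### Appendix B: Degenerate Output Polytopes

The obstruction in Example 2 is caused by the full-dimensional bins. It disappears if each piece receives bins of the dimension of its image.

**Corollary 1 (Exactness in total variation).** *Under the assumptions of Theorem 2, apply Eq. 3 to each $p_i$ separately, with a bin grid in $F_i$, and add the resulting measures. For every $\eta>0$, there are bin grids for which this sum is within total variation distance $\eta$ of $f_*P$ on all sufficiently fine input grids of the sequence.*

*Proof.* By Theorem 1, the pushforward of the $i$-th piece has the density $g_i$ on $F_i$. The proof of Theorem 2 does not use that the total mass is one. So (c) applies with $q=1$ and $F_i$ in place of $\mathbb R^n$. If $F_i$ is a point, it forms a single bin and the error is at most $\|p'-p\|_1$. Making each of the $k$ errors smaller than $\eta/k$ proves the claim. □
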